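# The Price of Halfspace Bounds for Discrete Random Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—The probability δ that an empirical probability mass function (*pmf*) leaves a convex region can be bounded by covering the outside of the region with halfspaces and adding their Chernoff bounds. We determine how much the best cover can lose. On an alphabet of fixed size $k$, the worst-case loss is of order $(\ln(1/\delta))^{1-2^{1-k}}$, uniformly in the sample size and the true *pmf*. The square root familiar from the binomial tail is therefore the first of the exponents $1/2, 3/4, 7/8,\ldots$ Kullback-Leibler (KL) sublevel-sets attain this order. We also find the sharp dependence on the smallest letter probability, and show that the worst-case loss grows exponentially with $k$.**

## I. INTRODUCTION

Draw $N$ i.i.d. samples from a *pmf* $\mathbf w$ on $\{0,1,\ldots,m\}$, where $k=m+1\ge2$ and every $w_y>0$. Let $\hat{\mathbf w}$ be the empirical *pmf*. A probably approximately correct (PAC) bound for a region $\Gamma$ of the simplex is an upper bound on

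$$\delta(\Gamma)\triangleq\mathbb P\{\hat{\mathbf w}\notin\Gamma\}.$$

By a halfspace we mean a set of *pmf*s $\Lambda=\{\mathbf p:\sum_y f_yp_y\ge s\}$, possibly the whole simplex. With $D$ denoting KL divergence, the optimized Chernoff bound is

$$\mathbb P\{\hat{\mathbf w}\in\Lambda\}\le \operatorname{cost}(\Lambda)\triangleq\exp\Big(-N\min_{\mathbf p\in\Lambda}D(\mathbf p\|\mathbf w)\Big).\tag{1}$$

Tope and Morris [1] obtain PAC bounds by covering the possible empirical *pmf*s outside $\Gamma$ with halfspaces and summing eq. 1. Their main example is the sublevel-set $\Gamma_\xi(\mathbf w)=\{\mathbf p:D(\mathbf p\|\mathbf w)\le\xi\}$, and they suggest that a better placement of halfspaces could give tighter bounds.

We ask how close the *best possible* placement comes to the truth. Define

$$H(\Gamma)\triangleq\inf\sum_j\operatorname{cost}(\Lambda_j),$$

where the infimum is over finite families of halfspaces covering every possible $\hat{\mathbf w}\notin\Gamma$. Then $\delta(\Gamma)\le H(\Gamma)\le1$. We call $H(\Gamma)/\delta(\Gamma)$ the *price* of the method.

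Without convexity the price can be $1/\delta$: remove from the simplex only the point $\mathbf w$, when $N\mathbf w$ is integral. So let $\Pi(k,t)$ be the supremum of the price over alphabets of at most $k$ letters, all $N$ and $\mathbf w$, and all convex $\Gamma$ with $\delta(\Gamma)\ge e^{-t}$. Our main result is that, for an absolute constant $c>0$ and all $k\ge2$, $t\ge1$,

$$\boxed{\;c\,e^{c\min(k,t)}\;t^{1-2^{1-k}}\ \le\ \Pi(k,t)\ \le\ e^{11\min(k,t)}\;t^{1-2^{1-k}}.\;}\tag{2}$$

Section II reviews related results. Section III evaluates $H(\Gamma)$ for any region, up to a factor exponential in $k$. Section IV bounds $\delta(\Gamma)$ from below for convex regions. Sections V and VI prove the two sides of eq. 2, and Section VII concludes.

## II. PREVIOUS WORK

Eq. 1 is a case of Csiszár's bound for convex sets [2]. For sublevel-sets, bounds with rate $O(1/N)$, and hence without the $\log\log N$ of [1], are due to Mardia et al. [3] and Agrawal [4]; see also Guo and Richardson [5]. These are upper bounds that are uniform in $\mathbf w$. We instead compare a bound with the actual probability, for each $\mathbf w$ and $\Gamma$.

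For a fixed distribution and halfspace, Bahadur and Rao [6] show that the Chernoff bound asymptotically loses a factor of order $\sqrt{\ln(1/\delta)}$. Zubkov and Serov [7] give sharp finite-sample estimates for the binomial. Ney [8] treats convex events through dominating points, and Sadowsky and Bucklew [9] use halfspace covers for simulation. For arbitrary i.i.d. sums, Hahn and Klass [10] show that a truncated exponential bound is sharp up to squaring. For general regions on a finite alphabet, the method of types [11] loses a power of $N$; see [12], [13] for recent finite-sample treatments.

Talagrand's Gaussian theorem [14] and the theorem of Park and Pham for positive empirical processes [15] also produce halfspace covers. Their constants are dimension-free, but they enlarge the region by a constant factor and bound the total probability of the cover by $1/2$. Here the region is unchanged and the comparison is with $\delta$ itself. We are not aware of an earlier appearance of the exponent $1-2^{1-k}$ in this problem.

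Two of our tools are standard. Square-root grids are used in universal coding and divergence covering [16], and the pigeonhole step of Section IV is that of Siegel's lemma. Assigning a halfspace to each cell, and letting it also cover the points behind that cell, is taken from [1].

## III. COST OF THE BEST COVER

We identify a *pmf* $\mathbf p$ with the count vector $x=N\mathbf p$, and call $x$ a *type* if it is integral. Let $P_{\mathbf q}(x)$ be the multinomial probability of a type under $\mathbf q$. Put $I_{\mathbf q}(x)=ND(x/N\|\mathbf q)$ and $I=I_{\mathbf w}$.

We use four standard facts. First,

$$P_{\mathbf q}(x)=P_{x/N}(x)\,e^{-I_{\mathbf q}(x)}.\tag{3}$$

Second, the Hellinger and chi-square bounds give

$$\sum_y\big(\sqrt{x_y}-\sqrt{Nq_y}\big)^2\le I_{\mathbf q}(x)\le\sum_y\frac{(x_y-g_y)^2}{g_y}.\tag{4}$$

In the upper bound, $g$ may be any positive vector proportional to $\mathbf q$. To see this, apply $\ln z\le z-1$ to each logarithm in $I_{\mathbf q}(x)=\sum_y x_y\ln(x_y/g_y)+N\ln(\sum_y g_y/N)$.

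Third, if $N\mathbf q$ minimizes $I$ on a halfspace $\Lambda$, the Pythagorean inequality [2], [11] says

$$e^{-I(x)}\le\operatorname{cost}(\Lambda)\,e^{-I_{\mathbf q}(x)}\qquad(x\in\Lambda).\tag{5}$$

Fourth, Stirling's bounds are $\sqrt{2\pi n}\le n!\,e^nn^{-n}\le e\sqrt n$ for $n\ge1$.

Partition the real count vectors into cells $\Xi_j=\{x:\lfloor\sqrt{x_y}\rfloor=j_y\ \forall y\}$, discarding empty cells.

**Theorem III.1** *Cell Formula*

*Let $\Gamma$ be any region and $E$ the set of types outside it. Put $S(\Gamma)=\sum_j\max_{x\in E\cap\Xi_j}e^{-I(x)}$, where an empty maximum is zero. Then*

$$4^{-k}S(\Gamma)\le H(\Gamma)\le e^{4k}S(\Gamma).$$

*Proof.* Theorem III.1

For the cell $\Xi_j$, take $\mathbf q$ proportional to $g_y=(j_y+1)^2$, and define the linear function

$$\ell_j(x)=\sum_yx_y\ln(q_y/w_y)=I(x)-I_{\mathbf q}(x).$$

We have $\ell_j\le I$ everywhere. On $\Xi_j$ we have $|x_y-g_y|\le2\sqrt{g_y}$, so eq. 4 gives $\ell_j\ge I-4k$. Thus the halfspace $\Lambda_j(s)=\{\ell_j\ge s-4k\}$ satisfies

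$$\Lambda_j(s)\supset\Xi_j\cap\{I\ge s\},\qquad \operatorname{cost}(\Lambda_j(s))\le e^{4k-s}.\tag{6}$$

Taking $s=\min_{E\cap\Xi_j}I$ in each cell that meets $E$ proves the upper bound.

For any $\mathbf q$ and $\gamma>0$, the Hellinger bound in eq. 4 gives

$$\sum_j\sup_{x\in\Xi_j}e^{-\gamma I_{\mathbf q}(x)}\le\Big(1+2\sum_{i\ge0}e^{-\gamma i^2}\Big)^k\le\big(3+\sqrt{\pi/\gamma}\big)^k.\tag{7}$$

At $\gamma=1$ the middle expression is less than $4^k$. Choose one maximizing type for each nonzero term of $S(\Gamma)$. By eqs. 5 and 7, the chosen types lying in a halfspace $\Lambda$ contribute at most $4^k\operatorname{cost}(\Lambda)$. Summing over a cover proves the lower bound. □

## IV. A SANOV LOWER BOUND INDEPENDENT OF THE SAMPLE SIZE

Write

$$\alpha=1-2^{-m},\qquad b(\mathbf w)=\ln\frac{e}{\min_yw_y},\qquad G(t)=\min\big\{t^\alpha,\sqrt{b(\mathbf w)\,t}\big\}.$$

A single type can have probability as small as order $N^{-m/2}e^{-I(x)}$. However, a convex region that excludes $x$ must exclude at least one of $x+v$ and $x-v$, for every $v$. This removes the dependence on $N$.

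**Theorem IV.1** *Reverse Bound*

*Let $\Gamma$ be convex, let $x\notin\Gamma$ be a type, and let $T\ge\max\{1,I(x)\}$. Let $U(x)$ be the set of types $x'\notin\Gamma$ with $|x'_y-x_y|\le\sqrt{x_y}$ for all $y$. Then*

$$P_{\mathbf w}(U(x))\ge\frac{e^{-I(x)}}{e^{5k}\,G(T)}.$$

*Proof.* Theorem IV.1

Relabel the letters so that $x_1\le\cdots\le x_m\le x_0$. Put $r_y=\lfloor\sqrt{x_y}\rfloor$, and put $\theta_y=\ln(x_y/(Nw_y))$ when $x_y>0$.

We will hold coordinates $1,\ldots,i$ fixed, where $0\le i\le m$ is chosen later and these coordinates include every zero of $x$. Set

$$A=\{0,i+1,\ldots,m\},\qquad\sigma=\sum_{y>i}\sqrt{x_y}\,|\theta_y-\theta_0|.$$

Consider the integer vectors $v$ supported on $A$ with $0\le v_y\le r_y$. Group them by the two integers

$$\sum_yv_y\qquad\text{and}\qquad\Big\lfloor\sum_{y\in A}(\theta_y-\theta_0)v_y\Big\rfloor.$$

These take at most $2k\sqrt N$ and $\sigma+2$ values, respectively. Subtract one member of a largest group from every member of that group. This gives a set $W$ of integer vectors supported on $A$, with

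$$|W|\ge\frac{\prod_{y\in A}(r_y+1)}{2k\sqrt N(\sigma+2)}.$$

Every $v\in W$ satisfies $|v_y|\le r_y$, $\sum_y v_y=0$ and $|\sum_{y\in A}\theta_yv_y|\le1$.

Both $x+v$ and $x-v$ are types, and at least one is outside $\Gamma$. Hence $U(x)$ contains at least $|W|/2$ types of this form. To bound their probabilities, write

$$\frac{P_{\mathbf w}(x+v)}{P_{\mathbf w}(x)}=e^{-\sum_{y\in A}\theta_yv_y}\prod_{y\in A}\frac{x_y^{v_y}\,x_y!}{(x_y+v_y)!}.$$

A factor with $v_y\ge0$ is at least $\exp(-v_y(v_y+1)/(2x_y))\ge e^{-1}$. A factor with $v_y<0$ equals $\prod_{0\le l<|v_y|}(1-l/x_y)\ge1/2$. So the ratio is at least $e^{-k-1}$, and the same holds for $-v$.

Eq. 3 and Stirling's bounds give $P_{\mathbf w}(x)\ge2\sqrt N\,e^{-k-I(x)}/\prod_y(r_y+1)$. Therefore

$$P_{\mathbf w}(U(x))\ge\frac{e^{-I(x)}}{2k\,e^{2k+1}\rho},\qquad\rho\triangleq(\sigma+2)\prod_{y=1}^i(r_y+1).\tag{8}$$

It remains to choose $i$. We use the inequality

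$$\theta-1+e^{-\theta}\ge\frac{\theta^2}{2+\max(\theta,0)}.\tag{9}$$

For $\theta\le0$ it follows from the exponential series, and for $\theta\ge0$ it is equivalent to $e^{-\theta}\ge(2-\theta)/(2+\theta)$.

Now $I(x)$ is the sum of the nonnegative terms $x_y(\theta_y-1+e^{-\theta_y})$, with $Nw_y$ in place of the term when $x_y=0$. Thus, for $x_y>0$,

$$x_y\theta_y^2\le T\big(2+\max(\theta_y,0)\big),\qquad \sqrt{x_y}\,|\theta_y|\le\sqrt{2T}+\frac{T}{\sqrt{x_y}}.\tag{10}$$

The second inequality follows by solving the first. Also, $\sqrt{x_y}\,|\theta_0|\le\sqrt{x_0}\,|\theta_0|$.

*First choice.* Fix only the zero coordinates. Since $\theta_y\le b(\mathbf w)-1$, the first part of eq. 10 gives

$$\rho\le2m\sqrt{2b(\mathbf w)T}+2\le5k\sqrt{b(\mathbf w)T}.$$

*Second choice.* Put $z=T^{2^{-m}}$. Let $i$ be the largest index such that $\sqrt{x_y}\le z^{2^{y-1}}$ for all $1\le y\le i$. Then

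$$\prod_{y=1}^i(r_y+1)\le2^mz^{2^i-1}.$$

If $i<m$, every $y\in A$ has $\sqrt{x_y}>z^{2^i}$, and $z^{2^i}\le\sqrt T$. The second part of eq. 10 then gives $\sigma+2\le5kT/z^{2^i}$. This also holds for $i=m$, when $\sigma=0$. Hence

$$\rho\le5k2^m\,T/z=5k2^mT^\alpha.$$

Use the better choice in eq. 8, and note that $10k^22^me^{2k+1}\le e^{5k}$ for $k\ge2$. □

## V. UPPER BOUND ON THE PRICE

**Theorem V.1** *Halfspace Cover Bound*

*Let $\Gamma$ be convex with $\delta(\Gamma)\ge e^{-t}$, where $t\ge1$. Then*

$$H(\Gamma)\le e^{11k}\,G(t)\,\delta(\Gamma).$$

*A cover by at most $\big(13\sqrt{14+2t/k}\,\big)^k$ halfspaces achieves this bound.*

Since the price is also at most $e^t$, this proves the right side of eq. 2.

*Proof.* Theorem V.1

Put $T=14k+2t$. Let $J$ index the cells containing a real point with $I\le T$. Eq. 7 with $\gamma=k/T$ gives

$$|J|\le e^k\big(3+\sqrt{\pi T/k}\big)^k\le\big(13\sqrt{T/k}\big)^k\le e^{3k+T/2}.$$

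Let $E$ be the set of types outside $\Gamma$. For $j\in J$, set $s_j=\min\{T,\min_{E\cap\Xi_j}I\}$, with $s_j=T$ if the cell misses $E$. We use the halfspaces $\Lambda_j(s_j)$ of eq. 6.

These cover every $x\in E$ with $I(x)\le T$. If $I(x)>T$, the segment from $N\mathbf w$ to $x$ contains a point $x'$ with $I(x')=T$. Its cell has an index $j\in J$, and

$$\ell_j(x')\ge T-4k>0\ge\ell_j(N\mathbf w).$$

By linearity $\ell_j(x)\ge\ell_j(x')$, so $x$ is covered as well.

The halfspaces with $s_j=T$ have total cost at most $|J|e^{4k-T}\le e^{-t}\le\delta(\Gamma)$.

For each remaining $j$, choose $x^j\in E\cap\Xi_j$ with $I(x^j)=s_j$. By Theorem IV.1,

$$\operatorname{cost}(\Lambda_j(s_j))\le e^{9k}G(T)\,P_{\mathbf w}(U(x^j)).$$

If $x'\in U(x)$, then $|\sqrt{x'_y}-\sqrt{x_y}|\le1$ for every $y$. Each type therefore belongs to at most $3^k$ of the sets $U(x^j)$, all of which lie in $E$. Since $G(T)\le15k\,G(t)$, the total cost is at most

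$$\big(1+15k\,3^ke^{9k}G(t)\big)\,\delta(\Gamma)\le e^{11k}G(t)\,\delta(\Gamma).\qquad\square$$

## VI. LOWER BOUND ON THE PRICE

**Theorem VI.1** *Sharpness*

*(i) For each $k\ge2$ there are constants $c_k,C_k>0$ with the following property. For all $t,b\ge C_k$, there are $N$, a pmf $\mathbf w$ on $k$ letters with $b(\mathbf w)\le b$, and a convex region $\Gamma$ such that*

$$\delta(\Gamma)\ge e^{-t},\qquad H(\Gamma)\ge c_k\min\{t^\alpha,\sqrt{bt}\}\,\delta(\Gamma).$$

*The region can be chosen to be the complement of a halfspace. It can also be chosen to be a sublevel-set $\Gamma_\xi(\mathbf w)$.*

*(ii) The left side of eq. 2 holds.*

The case $k=3$ shows the idea. Give two letters counts near $\sqrt t$ and $t$, with log-likelihood ratios near $\sqrt t$ and $1$. Each contributes order $t$ to the exponent. Fluctuations of the first count spread the log-likelihood over a range $t^{3/4}$, in steps of $\sqrt t$. Fluctuations of the second fill in those steps. The Chernoff bound then loses a factor $t^{3/4}$. With more letters, the counts act as the digits of a mixed-radix number.

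*Proof.* Theorem VI.1

**The construction.** Fix an absolute constant $K\ge2400$, divisible by 4, such that a Poisson variable $V$ of mean $a^2$ satisfies

$$\mathbb E\exp\big(|V-a^2|/(5a)\big)\le e^{0.17}\qquad\text{for all }a\ge K.\tag{11}$$

Such a $K$ exists. By the central limit theorem and uniformly bounded exponential moments, the expectation tends to its standard normal value, which is at most $(1+\frac15\sqrt{2/\pi})e^{1/50}<e^{0.17}$.

Take integers $n,h\ge0$ and put $T=2^n$. Define

$$n_i=\max\{\lfloor n/2^{m-i}\rfloor,\,n-h\}\quad(1\le i\le m),\qquad n_0=\lfloor n_1/2\rfloor.$$

Then $n_m=n$ and $\lfloor n_i/2\rfloor\le n_{i-1}\le n_i$. From now on $i$ ranges over $1,\ldots,m$. Set

$$\theta_i=2^{n-n_i},\qquad r_i=2^{n_i-n_{i-1}},\qquad a_i=K2^{\lceil n_i/2\rceil},\qquad M_i=a_i^2.$$

These integers satisfy $\theta_i\le2^h$ and

$$\theta_m=1,\qquad\theta_{i-1}=r_i\theta_i\ \ (i\ge2),\qquad r_i\le a_i/K,\qquad K^2T\le\theta_iM_i\le2K^2T.\tag{12}$$

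Moreover,

$$R\triangleq\prod_ir_i=2^{n-n_0}\ge\min\big\{T^\alpha,\sqrt{2^hT}\big\}.\tag{13}$$

Put $L=2mK^2T$, so that $\sum_i M_i\le\sum_i\theta_iM_i\le L$. Take $N=20mL$, $M_0=N-\sum_iM_i$ and $\theta_0=0$. Define the *pmf*s

$$u_y=M_y/N,\qquad w_y=u_ye^{-\theta_y}/Z,$$

where the normalizer $Z$ lies in $[1-L/N,1]$. Since $u_i\ge1/(40m^2\theta_i)$,

$$b(\mathbf w)\le2^{h+1}+\ln(40m^2)+1.\tag{14}$$

The log-likelihood ratio $\ell(x)=\ln(P_{\mathbf u}(x)/P_{\mathbf w}(x))$ satisfies

$$\ell(x)=I(x)-I_{\mathbf u}(x)=\sum_i\theta_ix_i+N\ln Z,\qquad-2L\le N\ln Z\le0.\tag{15}$$

We need two estimates. Call a type *central* if $x_i\le2M_i$ for all $i$. For a central type, $\ell(x)\le2L$, and eq. 4 gives $I_{\mathbf u}(x)\le L+L^2/M_0\le2L$. Stirling's bounds for $N!$ and $x_0!$, together with $x_i^{x_i}\ge x_i!$, give $P_{x/N}(x)\ge0.9e^{-2L}$. Hence

$$I(x)\le4L,\qquad P_{\mathbf w}(x)\ge e^{-7L}\qquad(x\text{ central}).\tag{16}$$

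Next, $P_{\mathbf u}$ is the law of independent Poisson variables $V_y$ of means $M_y$, conditioned on their sum being $N$. That event has probability at least $1/(e\sqrt N)$, and every atom of $V_0$ is at most $1/\sqrt{2\pi M_0}$. Thus

$$P_{\mathbf u}(x)\le2\prod_{i}\mathbb P\{V_i=x_i\}.\tag{17}$$

We now exhibit three convex regions. Each excludes a central type, so each has $\delta\ge e^{-7L}$.

**The complement of a halfspace.** Let $x^*=N\mathbf u$ and $\Gamma=\{\ell<\ell(x^*)\}$. Every cover contains $x^*$, so $H(\Gamma)\ge e^{-I(x^*)}=e^{-\ell(x^*)}$.

A unimodal law on the integers gives each residue class modulo $r$ probability at most $1/r$ plus its largest atom. Indeed, each superlevel set of its mass function is an interval, and an interval of $l$ integers contains at most $l/r+1$ members of the class. So $V_i$ gives each class modulo $r_i$ probability at most $2/r_i$.

By eq. 12, the equation $\sum_i\theta_iV_i=j$ determines $V_i$ modulo $r_i$ once $V_{i+1},\ldots,V_m$ are known. It therefore holds with probability at most $2^m/R$. On types, $\ell-\ell(x^*)$ is an integer, so eq. 17 gives

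$$\delta(\Gamma)=\sum_{x\notin\Gamma}e^{-\ell(x)}P_{\mathbf u}(x)\le e^{-\ell(x^*)}\frac{2^{m+1}}R\sum_{j\ge0}e^{-j}.$$

The price is at least $2^{-k-1}R$.

**A sublevel-set.** Let $\Gamma^s=\{I\le s\}=\Gamma_{s/N}(\mathbf w)$. We find a suitable $s$ by averaging.

For each integer vector $(j_1,\ldots,j_m)$ with $a_i\le j_i<5a_i/4$, form the block of types

$$x_i=j_i^2+v_i,\qquad0\le v_i\le(r_i-1)/3.$$

There are $4^{-m}\prod_i a_i$ blocks, each with at least $3^{-m}R$ types. Different blocks meet different cells, because $\lfloor\sqrt{x_i}\rfloor=j_i$.

All blocks lie in the box $M_i\le x_i\le2M_i$. On this box, with $x_0=N-\sum_i x_i$,

$$\frac{\partial I}{\partial x_i}=\theta_i+\ln\frac{x_i}{M_i}+\ln\frac{M_0}{x_0}\in[\theta_i,3\theta_i].$$

If two types in one block first differ at coordinate $i\ge1$, their values of $I$ therefore differ by at least

$$\theta_i-\sum_{l>i}\theta_l(r_l-1)=1.$$

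So the intervals $[I(x)-1,I(x))$ belonging to one block are disjoint.

Let $\mathcal J$ be the union of these intervals over all blocks. Since $Nw_m\le M_m/2$, eq. 4 gives $I>1$ on the blocks. Together with eq. 16, this shows $\mathcal J\subset(0,4L]$. Whenever $s$ lies in one of a block's intervals, that block contributes at least $e^{-s-1}$ to $S(\Gamma^s)$. Theorem III.1 yields

$$\int_{\mathcal J}e^sH(\Gamma^s)\,ds\ge e^{-1}4^{-k}12^{-m}R\prod_ia_i.\tag{18}$$

On the other hand, eq. 3 gives

$$\int_{\mathcal J}e^s\delta(\Gamma^s)\,ds\le\sum_xP_{x/N}(x)\min\{1,e^{4L-I(x)}\}.\tag{19}$$

By eq. 15, $4L-I(x)\le6L-\sum_i\theta_ix_i$. The types with $x_0<N/2$ thus contribute at most $(N+1)^ke^{-N/5}=O_k(1)$.

For the other types, Stirling's bounds give $P_{x/N}(x)\le2\prod_i(x_i+1)^{-1/2}$. Since $\min\{1,e^z\}\le e^{z/T}$, they contribute at most

$$2e^{6L/T}\prod_i\sum_{l\ge0}\frac{e^{-\theta_il/T}}{\sqrt{l+1}}\le2e^{12mK^2}\prod_i\big(1+\sqrt{\pi T/\theta_i}\big)=O_k\Big(\prod_ia_i\Big).$$

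Comparing eqs. 18 and 19, some $s\in\mathcal J$ gives a price of at least $R$ times a positive constant depending only on $k$.

For part (i), take the largest $n$ with $7L\le t$, and the largest $h$ for which the right side of eq. 14 is at most $b$. For $t,b\ge C_k$ we have $T\ge t/(28mK^2)$ and $2^h\ge b/8$. Eq. 13 then proves (i) for both kinds of region.

**A region with exponential price.** Put

$$\phi(x)=\sum_i\frac{|x_i-M_i|}{5a_i},$$

and now let $\Gamma^s=\{\ell+\phi\le s\}$, which is convex. By eqs. 11 and 17,

$$\int_{\mathbb R}e^s\delta(\Gamma^s)\,ds=\sum_xP_{\mathbf u}(x)e^{\phi(x)}\le2e^{0.17m}.\tag{20}$$

For $\varepsilon\in\{-1,1\}^m$, let $B_\varepsilon$ be the block of central types

$$x_i=M_i+\varepsilon_ia_i+v_i,\qquad0\le v_i<r_i.$$

On each block, $\phi\ge\phi_0\triangleq m(1-1/K)/5$, and $\ell$ takes $R$ distinct values with integer differences. We claim that every *pmf* $\mathbf q$ satisfies

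$$\sum_\varepsilon\max_{x\in B_\varepsilon}\frac{P_{\mathbf q}(x)}{P_{\mathbf u}(x)}\le2^me^{1+20m/K}.\tag{21}$$

We may assume that $\mathbf q$ is positive, since otherwise the left side is zero. Put $\beta_y=\ln(q_y/u_y)$ and $\psi(\beta)=e^\beta-1-\beta$. Then

$$\ln\frac{P_{\mathbf q}(x)}{P_{\mathbf u}(x)}=\sum_{y=0}^m\big[(x_y-M_y)\beta_y-M_y\psi(\beta_y)\big].$$

Maximizing over $\beta_0$ bounds the term $y=0$ by

$$x_0\ln\frac{x_0}{M_0}-x_0+M_0\le\frac{(x_0-M_0)^2}{M_0}\le\frac{4(\sum_i a_i)^2}{M_0}\le\frac{4mL}{19mL}<1.$$

For coordinate $i$, write $z=a_i\beta_i$. Maximize over $v_i$, sum over $\varepsilon_i$, and apply eq. 9. This gives a factor at most $2e^{F(z)}$, where

$$F(z)=\ln\cosh z+\frac{|z|}K-\frac{z^2}{2+|z|/K}.$$

If $|z|\ge4$, then $F(z)\le0$ because $\ln\cosh z\le|z|$. If $|z|\le4$, then $\ln\cosh z\le z^2/2$ gives $F(z)\le(|z|^3/4+|z|)/K\le20/K$. This proves eq. 21.

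Let $X_s$ be the set of types in the blocks with $s<\ell(x)+\phi_0\le s+1$. It lies outside $\Gamma^s$ and contains at most one type per block. Also, $\int|X_s|\,ds=2^mR$.

For a halfspace $\Lambda$ with minimizer $N\mathbf q$, eqs. 3 and 5 show that every $x\in X_s\cap\Lambda$ satisfies

$$1\le\operatorname{cost}(\Lambda)\frac{P_{\mathbf q}(x)}{P_{\mathbf w}(x)}\le\operatorname{cost}(\Lambda)\,e^{s+1-\phi_0}\frac{P_{\mathbf q}(x)}{P_{\mathbf u}(x)}.$$

Sum over these $x$ using eq. 21, and then over a cover. Since $\phi_0-20m/K\ge0.19m$, we obtain

$$|X_s|\le2^me^{s+2-0.19m}H(\Gamma^s).$$

Integrate over those $s$ for which $X_s\ne\emptyset$, and compare with eq. 20. For at least one such $s$,

$$\frac{H(\Gamma^s)}{\delta(\Gamma^s)}\ge\frac{e^{m/50}R}{15}.\tag{22}$$

To deduce (ii), take $h=n$ and consider three cases.

- If $t\ge14K^2m$, choose the largest $n$ with $7L\le t$. Eqs. 13 and 22 give $\Pi(k,t)\ge e^{m/50}t^\alpha/(420K^2m)$.
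- If $14K^2\le t<14K^2m$, use $n=0$ and only $m'+1$ letters, where $m'=\lfloor t/(14K^2)\rfloor$. Then $\Pi(k,t)\ge e^{m'/50}/15$, which is at least $c\,e^{ct}\,t$ for a small absolute $c$.
- If $t<14K^2$, use $\Pi(k,t)\ge1$.

In each case the left side of eq. 2 follows for a sufficiently small absolute constant $c$. □

## VII. CONCLUSIONS

For every convex region, a union of halfspace bounds recovers the true exponent $\ln(1/\delta)$ to within

$$(1-2^{1-k})\ln\ln(e/\delta)+11k.$$

Neither this bound nor our bound on the number of halfspaces involves $N$. The coefficient of $\ln\ln(e/\delta)$ cannot be reduced, even for KL sublevel-sets, and a term linear in $k$ is unavoidable for general convex regions. The exponents above $1/2$ come from very rare letters. For fixed $k$ and letter probabilities bounded below, Theorem V.1 restores the square root.

Two questions remain. We have not optimized the constants, and the best base of the exponential in eq. 2 is undetermined. Also, our example with exponential price is a polytope with many facets. We do not know whether the complement of a single halfspace always has price bounded by a fixed power of $\ln(e/\delta)$, with constants independent of $k$.
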